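# The saddles met by gradient descent in the finite size spherical Sherrington-Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow the stationary point of the energy that lies nearest to the instantaneous configuration during the zero temperature relaxation of the spherical Sherrington-Kirkpatrick model with $N$ spins and GOE couplings. From a uniformly random initial state, the number of saddles that play this role is asymptotically Gaussian, centred at $(4/3\pi)\ln N$, with fluctuations of order $\sqrt{\ln N}$. For $1/\ln N\ll t\ll N^{2/3}$ the index of the nearest saddle does not self-average, and it ages with an explicit scaling function. Close approaches are rare. For fixed $q$, the disorder averaged probability of coming within a small angle $d$ of a saddle of index $q$ is of order $d^q|\ln d|^{-q(q+3)/2}$, uniformly in large $N$. We also start the system on a saddle of index $\alpha-1$, with an independent Gaussian perturbation of size $\varepsilon\le1$ in each other mode. The outcome depends on $M=\alpha/[\ln(N/\varepsilon^2)]^{3/2}$. With high probability no other saddle is met if $M\to0$, while about $(4/3\pi)\ln M$ are met if $M\to\infty$.

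## 1 Introduction

Slow relaxation in large dimensions is often pictured as a descent along saddles of decreasing index. In simulations of supercooled liquids this picture is tested by attaching a stationary point to each instantaneous configuration [1]. The spherical Sherrington-Kirkpatrick model [2] is a natural place to study such a sequence exactly, since its stationary points and its trajectories are all explicit.

In the thermodynamic limit, the excess energy density of this model decays as $3/(8t)$ [3]. Kurchan and Laloux related the slow decay to the borders between basins, and found that the instantaneous Hessian has of order $Nt^{-3/2}$ negative eigenvalues [4]. For finite $N$ this regime ends at $t\sim N^{2/3}$, when saddles of low index take over [5]; see [6] for hitting time estimates. Barbier, de Freitas Pimenta, Cugliandolo and Stariolo [7] then started the system close to a saddle. They found that it escapes in a time of order $\ln N$, and that self-averaging with respect to the initial state is lost.

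Here we ask where the system goes next. *Which other saddles does it meet on the way to the ground state, how many are there, and how close does it get to them?* The initial states of [7] give the same amplitude to all the competing modes, and we will see that this removes every intermediate saddle. We treat independent Gaussian amplitudes, a case that is mentioned and left aside in [7].

- For uniformly random initial states we obtain the law of the nearest saddle and its aging function (Theorem 1), a central limit theorem for the number of saddles met (Theorem 2), and the probability of a close approach (Theorem 3).
- For initial states near a saddle we locate the threshold between a direct fall to the ground state and a long cascade (Theorem 4).

The nearest saddle is the leader of a race between random straight lines. Krug and Karl introduced races of this kind to model quasispecies evolution [8]. The closest earlier results are those of Sire, Majumdar and Dean [9] and of Bena and Majumdar [10], who found logarithmic numbers of lead changes with exact prefactors. Their solutions use uniformly distributed intercepts. After exchanging intercepts and slopes, their Gumbel class corresponds to a spectral density that is flat at its edge, and the prefactor is $1/2$. The square root edge of a random matrix is not covered. Our count of lead changes follows the approach of Rényi and Sulanke to random convex hulls, and the use of a stationary Poisson limit follows Groeneboom [11].

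Section 2 defines the model and a limiting race. Random initial states are treated in Sec. 3, and initial states near a saddle in Sec. 4. Section 5 discusses the results. The Appendix contains the main comparison estimate.

## 2 The model

The spins form a vector $\vec S\in\mathbb R^N$ with $\vec S^{\,2}=N$ and energy $-\frac12\vec S\cdot\mathbf J\vec S$. The matrix $\mathbf J$ belongs to the Gaussian Orthogonal Ensemble (GOE), with $\mathbb E J_{ij}^2=(1+\delta_{ij})/N$. We label its eigenvalues from the top, $\lambda_1>\dots>\lambda_N$, which reverses the convention of [7]. The unit eigenvectors are $\vec V_k$, and we set
$$x_k=\lambda_1-\lambda_k .$$

The stationary points are $\pm\sqrt N\vec V_k$, and their index, the number of unstable directions, is $k-1$. Those with $k=1$ are the ground states. We call all the others saddles.

Gradient descent reads $\partial_t\vec S=(\mathbf J-z(t))\vec S$, where $z$ enforces the constraint. For the projections $s_k=\vec S\cdot\vec V_k$ the solution is
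$$s_k(t)=\frac{s_k(0)\,e^{\lambda_kt}}{\sqrt{\mathcal Z_N(t)}},\qquad \mathcal Z_N(t)=\frac1N\sum_k s_k^2(0)\,e^{2\lambda_kt}. \tag{1}$$

Below, $c$ and $C$ are positive constants that may change from line to line, and $\Rightarrow$ is convergence in law. We write $O_P(a_N)$ for a random quantity whose ratio to $a_N$ is tight.

### 2.1 The nearest saddle

Since $|\vec S\mp\sqrt N\vec V_k|^2=2N\mp2\sqrt N s_k$, the stationary point nearest to $\vec S(t)$ is the one with the largest $|s_k(t)|$. Its label is
$$\kappa(t)=\mathop{\rm argmax}_k\,(y_k-2tx_k),\qquad y_k=\ln s_k^2(0)+{\rm const}, \tag{2}$$
with ties resolved in favour of the smallest $k$. If $\mathcal Z_N$ is read as a partition function at inverse temperature $t$, as in [7], then $\kappa(t)$ is its most probable state.

The function $\kappa$ is non-increasing and ends at $1$. We say that a saddle is *met* if it is the nearest stationary point at some time. The number $K$ of saddles met is the number of jumps of $\kappa$.

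Call $k$ a *record* if $y_k>y_j$ for all $j<k$. Only records can be values of $\kappa$, and only records need to be compared in (2). In particular, the flat state $s_k(0)=1$ has $K=0$. A saddle perturbed by the same small amount in all the other modes has $K=1$.

### 2.2 Sources of randomness

#### 2.2.1 The initial conditions

Let $\xi_1,\dots,\xi_N$ be independent standard Gaussians, independent of $\mathbf J$. We consider two initial states, both normalised to lie on the sphere.

**(i) Random.** $\vec S(0)\propto\sum_k\xi_k\vec V_k$. This is the uniform measure, that is, equilibrium at infinite temperature. Here $y_k=\ln\xi_k^2$.

**(ii) Projected.** $\vec S(0)\propto\sqrt N\vec V_\alpha+\varepsilon\sum_{k\ne\alpha}\xi_k\vec V_k$, where $2\le\alpha\le N$ and $0<\varepsilon\le1$ may depend on $N$. Here $y_k=\ln\xi_k^2$ for $k\neq\alpha$, while $y_\alpha=\ln(N/\varepsilon^2)$.

#### 2.2.2 The interaction matrix

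We use the classical edge limit [12]: for fixed $m$, the vector $N^{2/3}(\lambda_j-2)_{j\le m}$ converges in law to the top $m$ points of the GOE Airy process, which have a joint density.

We also need mild control of the whole spectrum. Put $c_N=(3\pi/2N)^{2/3}$. We call the spectrum *$k_0$-regular* if $x_2\ge c_N/k_0$ and, for $k_0\le k\le N$,
$$\left|\frac{x_k}{c_Nk^{2/3}}-1\right|\le C_0\left[k^{-1/4}+(k/N)^{2/3}\right],\qquad x_k\ge\tfrac12c_Nk^{2/3}. \tag{3}$$

**Lemma 1.** For a suitable absolute constant $C_0$,
$$\lim_{k_0\to\infty}\liminf_{N\to\infty}\mathbb P(\text{the spectrum is $k_0$-regular})=1 .$$

*Proof.* We pass through the unitary ensemble, as in [13]. Let $A(\lambda)$ count the eigenvalues above $\lambda$, and let $\bar A(\lambda)$ be $N$ times the semicircle mass above $\lambda$. Let $A'$ be the same count for an independent GOE matrix of size $N+1$ with the same entry variances. By Cauchy interlacing, $0\le\mathbb EA'-\mathbb EA\le1$.

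By the superposition theorem of Forrester and Rains [14], $U=\lfloor(A+A')/2\rfloor$ has the law of the count for the GUE of size $N$. That count is determinantal, so ${\rm Var}\,U\le\mathbb EU$. Götze and Tikhomirov proved $|\mathbb EU-\bar A|\le C$ uniformly in $\lambda$ and $N$ [15]. Since ${\rm Var}\,A\le{\rm Var}(A+A')$, we get
$$\mathbb E(A-\bar A)^2\le C(1+\bar A).$$

Apply Chebyshev's inequality at the levels where $\bar A=j^4$, for $j\ge j_0$. With probability at least $1-C/j_0$, we have $|A-j^4|\le j^3$ at all of them. By monotonicity, $|\bar A(\lambda_k)-k|\le Ck^{3/4}$ for all $k\ge(j_0+1)^4$.

For $-3\le\lambda<2$, the semicircle law gives
$$1\le\frac{2-\lambda}{c_N\bar A(\lambda)^{2/3}}\le1+C(\bar A(\lambda)/N)^{2/3}.$$
It remains to intersect with the events $\lambda_N\ge-3$, $|\lambda_1-2|\le c_Nk_0^{1/3}$ and $x_2\ge c_N/k_0$. By the edge limit, their probabilities tend to one in the stated order of limits. ∎

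We prove Theorems 1, 2 and 4 along an arbitrary deterministic sequence of $k_0$-regular spectra, with $k_0$ fixed. By Lemma 1 they then hold after averaging over $\mathbf J$, and also conditionally on $\mathbf J$, in probability. The fluctuations they describe are therefore due to the initial state.

### 2.3 A scale invariant race

Let $\Pi$ be a Poisson process of points $(r,h)\in(0,\infty)\times\mathbb R$ with intensity $dr\,e^{-h}dh$. For $\tau>0$, the *leader* is the point that maximises the score $h-\tau r^{2/3}$, with ties resolved as before. Its abscissa is denoted $\chi(\tau)$.

The law of $\Pi$ is invariant under
$$(r,h)\mapsto(ar,h+\ln a), \tag{4}$$
which multiplies times by $a^{-2/3}$.

A *record* of $\Pi$ is a point with no higher point to its left. Every leader is a record. The values of $\ln r$ at the records form a Poisson process of rate one, and so do the values of $h$ [16].

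Let $Y(n)$ be the number of jumps of $\chi$ in $e^{-2n/3}<\tau\le1$. Let $\gamma$ be a Gamma variable with density $(2/\sqrt\pi)\sqrt x\,e^{-x}$.

**Proposition 2.**

(a) $\tau\chi(\tau)^{2/3}$ has the law of $\gamma$.

(b) For $\theta\ge1$, the probability that $\chi(\theta)=\chi(1)$ is
$$\mathcal P(\theta)=\int_0^\infty\frac{\sqrt x\;dx}{\int_0^x\sqrt v\,e^{\theta(x-v)}dv+\int_x^\infty\sqrt v\,e^{x-v}dv}. \tag{5}$$

(c) $\mathbb EY(n)=\frac4{3\pi}n$.

(d) There is $\sigma\in(0,\infty)$ such that $(Y(n)-\frac4{3\pi}n)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$ as $n\to\infty$.

*Proof.* We use the Mecke formula for sums over the points of a Poisson process [17]. Write $x=r^{2/3}$ and $Z=\int_0^\infty e^{-\tau x}dr$.

(a) In terms of the score $b=h-\tau x$, the intensity is the product $e^{-b}db\;e^{-\tau x}dr$. The leader therefore has abscissa distributed as $e^{-\tau x}dr/Z$, which is the claim.

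(b) A point $(r,h)$ leads at both times with probability $\exp(-e^{-h}I)$, where
$$I=\int_0^\infty\max\big(e^{x-x'},e^{\theta(x-x')}\big)\,dr' .$$
Integrating against $e^{-h}dh\,dr$ gives $\int dr/I$, which is (5).

(c) A jump corresponds to two points with $x>x'$ on a line $h=b+\tau x$, with no point above that line. The change of variables $(h,h')\to(b,\tau)$ has Jacobian $x-x'$. The mean number of jumps per unit $\tau$ is thus
$$\iint_{r>r'}dr\,dr'\,(x-x')e^{-\tau(x+x')}\int db\,e^{-2b}e^{-Ze^{-b}}=\frac{\mathbb E|\gamma-\gamma'|}{2\tau},$$
where $\gamma'$ is an independent copy of $\gamma$.

The sum $\gamma+\gamma'$ has mean $3$. It is independent of $(\gamma-\gamma')/(\gamma+\gamma')$, which has density $(2/\pi)\sqrt{1-v^2}$ on $[-1,1]$ and mean absolute value $4/(3\pi)$. The rate is therefore $2/(\pi\tau)$. Integrating over $e^{-2n/3}<\tau\le1$ gives (c).

(d) Let $\Pi_j$ be the part of $\Pi$ in $e^j<r\le e^{j+1}$, mapped to $1<r\le e$ by (4). These blocks are independent and identically distributed. The increment $Y_j=Y(j+1)-Y(j)$ is a fixed function of the sequence of blocks shifted by $j$.

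We use Theorem 21.1 of [18]. It states that if $Y_0\in L^2$ and
$$\sum_m\big\|Y_0-\mathbb E[Y_0\mid\Pi_{-m},\dots,\Pi_m]\big\|_2<\infty, \tag{6}$$
then ${\rm Var}\,Y(n)/n$ has a finite limit $\sigma^2$ along the integers, and the central limit theorem holds provided $\sigma>0$. Non-integer $n$ adds a tight error.

To check (6), let $B$ be the larger of $|\ln\chi(1)|$ and $|\ln\chi(e^{-2/3})|$. By (a), $\mathbb P(B\ge m)\le Ce^{-m}$. The variable $Y_0$ is at most the number of records with $|\ln r|\le B$, so $Y_0\in L^4$ by Cauchy-Schwarz.

On $\{B<m\}$, monotonicity of $\chi$ shows that $Y_0$ equals the count computed from $\Pi_{-m},\dots,\Pi_m$ alone. Resampling all the other blocks therefore changes $Y_0$ with probability at most $Ce^{-m}$. By Hölder's inequality the $m$-th term of (6) is at most $Ce^{-m/4}$.

It remains to show that $\sigma>0$. Add a point $(e^u,u+a)$ to $\Pi$. It leads during an interval of times. It erases the jumps inside this interval and creates at most two new ones. As $a\to\infty$ the interval increases to $(0,\infty)$.

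The window $|\ln\tau+2u/3|\le4$ contains $16/\pi>3$ jumps on average. By (4) and monotone convergence, there is $a_0$ such that the mean change of $Y(n)$ is at most $-1$ whenever the added point lies in
$$\Omega=\{6\le u<n-6,\ a\ge a_0\}.$$
This set has intensity mass $\mu=e^{-a_0}(n-12)$. The Mecke formula gives ${\rm Cov}(Y(n),\Pi(\Omega))\le-\mu$, while ${\rm Var}\,\Pi(\Omega)=\mu$. By Cauchy-Schwarz, ${\rm Var}\,Y(n)\ge\mu$. Hence $\sigma^2\ge e^{-a_0}$. ∎

## 3 Infinite temperature initial states

In this section the initial state is of type (i). To connect it with the race, define an increasing function $\phi$ by
$$\mathbb P(\ln\xi_1^2\le\phi(h))=\exp(-e^{-h}).$$
Mills' ratio gives $e^{\phi(h)}=2h+O(\ln h)$ as $h\to\infty$. Equating the hazard rates of the two sides gives $[\frac12e^{\phi(h)}+O(1)]\,\phi'(h)=1+O(e^{-h})$. Therefore
$$\phi'(h)=\frac1h\left[1+O\!\left(\frac{\ln h}h\right)\right]. \tag{7}$$

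For any $R>0$, the variables
$$H_k=\ln R+\max\{h:(r,h)\in\Pi,\ k-1<Rr\le k\} \tag{8}$$
are independent with distribution function $\exp(-e^{-h})$. We may thus realise the initial state as $y_k=\phi(H_k)$.

### 3.1 Aging of the nearest saddle

Define $R(t)>1$ by
$$2t\,c_NR^{2/3}\ln R=1,\qquad\text{that is,}\qquad R=\frac{2N}{3\pi}\,(2t\ln R)^{-3/2}. \tag{9}$$

**Theorem 1.** Suppose that $t_w\ln N\to\infty$ and $t_wN^{-2/3}\to0$, and put $R=R(t_w)$. The finite dimensional laws of $(\kappa(\theta t_w)/R)_{\theta>0}$ converge to those of $\chi$. In particular,
$$\kappa(t_w)/R\Rightarrow\gamma^{3/2},\qquad 2t_w\,x_{\kappa(t_w)}\ln R\Rightarrow\gamma. \tag{10}$$
Moreover, $\mathbb P(\kappa(\theta t_w)=\kappa(t_w))\to\mathcal P(\theta)$ for each $\theta\ge1$.

*Proof.* The assumptions imply $R\to\infty$ and $R/N\to0$. Use (8) with this $R$, and multiply the scores in (2) by $\ln R$. Then $\kappa(\theta t_w)=\lceil Rr\rceil$, where $(r,h)$ maximises $\psi(h)-\theta\hat x(r)$ among the points with $r\le N/R$. Here
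$$\psi(h)=[\phi(\ln R+h)-\phi(\ln R)]\ln R,\qquad\hat x(r)=\frac{x_{\lceil Rr\rceil}}{c_NR^{2/3}}.$$

By (3) and (7), the score of each fixed point converges to $h-\theta r^{2/3}$. For large $N$ we also have $\psi(h)\le2h_+$ for all $h$, and $\hat x(r)\ge r^{2/3}/2$ for $r\ge1$.

Choose $b$ below the maximal limiting score. Since $\psi$ is increasing and $\hat x\ge0$, all the points with $h\le b-1$ eventually score less than $b$. Any other point that reaches $b$ has $r\le1$ or $2h_+-\theta r^{2/3}/2\ge b$. Almost surely these points form a finite set, which does not depend on $N$.

For fixed $\theta$ the limiting maximiser is almost surely unique. Hence, almost surely, $\kappa(\theta t_w)=\lceil R\chi(\theta)\rceil$ for all large $N$. The claims follow from Proposition 2 and (3). ∎

The index of the nearest saddle thus has relative fluctuations of order one throughout this time range.

The tail of the aging function follows from (5). Put $x=a\,\theta^{-1}\ln\theta$. The denominator tends to $\Gamma(3/2)$ if $a<3/2$ and to infinity if $a>3/2$. For $\theta\ge e$ it is bounded below by $ce^a$. Dominated convergence gives
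$$\mathcal P(\theta)\sim\sqrt{\frac6\pi}\left(\frac{\ln\theta}\theta\right)^{3/2},\qquad\theta\to\infty .$$

### 3.2 The number of saddles

Let $W_N(R)$ be the number of values of $\kappa$ that do not exceed $R$, so that $K=W_N(N)-1$.

**Theorem 2.** Let $\sigma$ be the constant of Proposition 2. If $R=R_N\le N$ and $R\to\infty$, then
$$\frac{W_N(R)-\frac4{3\pi}\ln R}{\sqrt{\ln R}}\Rightarrow\mathcal N(0,\sigma^2).$$
In particular, from a uniformly random initial state,
$$\frac{K-\frac4{3\pi}\ln N}{\sqrt{\ln N}}\Rightarrow\mathcal N(0,\sigma^2). \tag{11}$$

*Proof.* Theorem 1 concerns one scale at a time, whereas here the errors must be summed over all scales. In the Appendix we prove that, under the coupling (8) with strips of unit width,
$$W_N(R)=Y(\ln R)+O_P\big((\ln\ln R)^8\big). \tag{12}$$
The theorem then follows from Proposition 2(d). ∎

### 3.3 Close approaches

A saddle can be the nearest one and still be far away. We measure the closest approach to the saddles of index $q$ by
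$$D_q=\min_{t\ge0}\sqrt{1-s_{q+1}^2(t)/N},$$
the sine of the smallest angle between the trajectory and $\pm\vec V_{q+1}$.

**Theorem 3.** (a) For $1\le q<N$ and $0<d<1$, we have $\mathbb P(D_q\le d\mid\mathbf J)\le d^q$. The mean number of indices $q$ with $D_q\le d$ is thus at most $d/(1-d)$, for every $N$.

(b) Fix $q\ge1$ and put $\beta=q(q+3)/2$. There are $c,C,N_0$, depending only on $q$, such that for $N\ge N_0$ and $0<d\le1/2$ the probability over both $\mathbf J$ and the initial state satisfies
$$\frac{c\,d^q}{|\ln d|^\beta}\le\mathbb P(D_q\le d)\le\frac{C\,d^q}{|\ln d|^\beta}. \tag{13}$$

*Proof.* Write $m=q+1$.

(a) By (1), $s_m^2(t)/N\le\xi_m^2/(\xi_1^2+\dots+\xi_m^2)$. The sine of the angle between a uniform direction in $\mathbb R^m$ and a fixed axis has density proportional to $v^{q-1}(1-v^2)^{-1/2}$. Rescaling $v$ by $d$ shows that it is at most $d$ with probability at most $d^q$.

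(b) Let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_m$, and set
$$w_j=N^{2/3}(\lambda_j-\bar\lambda)\quad(j\le m),\qquad\|w\|=w_1-w_m,\qquad g=N^{2/3}(\bar\lambda-\lambda_{m+1}).$$
The vector $w$ lies in a space of dimension $q$. On $w_1>\dots>w_m$ the joint density of the eigenvalues has the form
$$\Delta(w)\,F(w,\bar\lambda,\lambda_{m+1},\dots,\lambda_N),\qquad\Delta(w)=\prod_{i<j\le m}(w_i-w_j).$$
The factor $F$ contains the Gaussian weight, the remaining differences of eigenvalues, and the constraint $\min_{j\le m}\lambda_j>\lambda_{m+1}>\dots>\lambda_N$.

This factor is log-concave, and it is symmetric under permutations of $w$. The average of the permutations of $w$ is $0$, so
$$F(\eta w,\cdot)\ge F(w,\cdot)\qquad\text{for }0\le\eta\le1. \tag{14}$$
The measure $\Delta(w)\,dw$ is homogeneous of degree $q+q(q+1)/2=\beta$.

*Lower bound.* By Lemma 1 and the edge limit, there is $B$ such that for large $N$ the event
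$$\|w\|\le B,\qquad N^{2/3}(\bar\lambda-\lambda_k)\ge k^{2/3}/B\quad\text{for all }k>m$$
has probability at least $1/2$. By (14), its image under $w\mapsto\eta w$ has probability at least $\eta^\beta/2$.

Take $d$ small, $\eta=1/|\ln d|$ and $t=BN^{2/3}|\ln d|$. On the image event, $|(\lambda_j-\bar\lambda)t|\le B^2$ for $j\le m$, and $e^{2(\lambda_k-\bar\lambda)t}\le d^{2k^{2/3}}$ for $k>m$. For a small constant $c_1$, we then have $D_q\le d$ as soon as
$$|\xi_m|\ge1,\qquad|\xi_j|\le c_1d\quad(j<m),\qquad\sum_{k>m}\xi_k^2\,d^{2k^{2/3}}\le d^3 .$$
These conditions are independent, and the last sum has mean $O(d^4)$. They hold together with probability at least $cd^q$. This proves the lower bound for small $d$, and monotonicity extends it to $d\le1/2$.

*A repulsion estimate.* We claim that for large $N$ and all $\eta>0$,
$$\mathbb P(\|w\|\le\eta g)\le C\eta^\beta. \tag{15}$$

On ordered $w$, the density of $(w,g)$ is $f_N=\Delta(w)\Psi_N(w,g)$, where $\Psi_N$ is a marginal of $F$. By Prékopa's theorem, $\Psi_N$ and $f_N$ are log-concave. By (14), $\Psi_N(w,g)\le\Psi_N(0,g)$.

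If log-concave densities converge weakly to a law with a density, they converge almost everywhere and have a uniformly bounded exponential moment [19, Lemma 1 and Proposition 2]. The edge limit allows us to apply this to $f_N$. There is therefore a bounded set $\mathcal B$ of positive measure on which $\Delta\ge c$ and $\Psi_N\ge c$ for all large $N$.

For $(w',g')\in\mathcal B$ and $v>0$, log-concavity gives
$$\Psi_N\big(w'/2,(g'+v)/2\big)\ge\sqrt{c\,\Psi_N(0,v)} .$$
Multiply by $\Delta(w'/2)$ and integrate over $\mathcal B$. This yields
$$c\sqrt{\Psi_N(0,v)}\le\mathbb P(g\ge v/2)\le Ce^{-cv}.$$
Hence $\mathbb P(\|w\|\le\eta g)\le C\int_0^\infty(\eta v)^\beta e^{-cv}dv$, which proves (15).

*Upper bound.* If $D_q\le d\le1/2$, then at some time $|s_j(t)|\le2d|s_m(t)|$ for all $j\ne m$. For $j=m+1$ this forces
$$t(\lambda_m-\lambda_{m+1})\ge\Lambda:=\ln_+\frac{|\xi_{m+1}|}{2d|\xi_m|}.$$
Since $(\lambda_1-\lambda_m)/(\lambda_m-\lambda_{m+1})\ge\|w\|/g$, the conditions for $j<m$ then give
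$$|\xi_1|\le2d|\xi_m|\,e^{-\Lambda\|w\|/g},\qquad|\xi_j|\le2d|\xi_m|\quad(1<j<m).$$
Integrating over $\xi_1,\dots,\xi_q$, we obtain
$$\mathbb P(D_q\le d\mid\mathbf J)\le Cd^q\;\mathbb E_\xi\big[|\xi_m|^qe^{-\Lambda\|w\|/g}\big]. \tag{16}$$

By (15), the average of the exponential over $\mathbf J$ is at most $C(1+\Lambda)^{-\beta}$. We have $\Lambda\ge|\ln d|/2$ outside an event of probability $O(\sqrt d)$. By Cauchy-Schwarz, that event contributes $O(d^{1/4})$ to the expectation. The upper bound follows. ∎

For a fixed matrix, (16) is smaller than $d^q$ by a positive power of $d$. The average (13) is therefore carried, as $d\to0$, by rare matrices whose top $q+1$ eigenvalues nearly coincide. Rare small first gaps play the same role for the late decay of the averaged energy [5, 7].

## 4 Initial states near a saddle

We now take an initial state of type (ii). Let $t_1$ be the time of the first jump of $\kappa$, and define
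$$L=\ln(N/\varepsilon^2),\qquad M=\frac\alpha{L^{3/2}},\qquad t_*=\frac L{2x_\alpha}.$$

**Theorem 4.** As $N\to\infty$, we have $\mathbb P(\kappa(0)=\alpha)\to1$, and $t_1/t_*\to1$ in probability. Moreover:

(a) If $M\to0$, then $\mathbb P(K=1)\to1$.

(b) If $M$ stays bounded, then $K$ is tight.

(c) If $M\to\infty$, then $\kappa(t_1)/R(t_*)\Rightarrow\gamma^{3/2}$ and
$$\frac{K-\frac4{3\pi}\ln M}{\sqrt{\ln M}}\Rightarrow\mathcal N(0,\sigma^2).$$

The proof occupies the next two subsections.

### 4.1 Leaving the initial saddle

We have $L\ge\ln N$, while $\max_k\ln\xi_k^2=\ln\ln N+O_P(1)$. With probability tending to one, $L$ exceeds this maximum, and then $\kappa(0)=\alpha$. We work on this event.

At the first jump,
$$L-2t_1x_\alpha=\max_{k<\alpha}\,(y_k-2t_1x_k).$$
The right-hand side lies between $\ln\xi_1^2$ and $\max_k\ln\xi_k^2$. Dividing by $L$ proves that $t_1/t_*\to1$.

For $\varepsilon=N^{-\nu}$ this gives $t_1\simeq(\nu+\frac12)\ln N/x_\alpha$. The escape time $\nu\ln N/x_\alpha$ of [7] is shorter because it compares the mode $\alpha$ with all the other modes together. At $t_1$ a single one of them has overtaken it.

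Let $\kappa^0$ be the function (2) for the random initial state built from the same $\xi_k$. The two problems differ only in that the score of $\alpha$ is higher in the projected one. Once another mode beats this higher score, the two maximisers agree. Thus
$$\kappa(t)=\kappa^0(t)\quad\text{for }t\ge t_1,\qquad K=W_N(\kappa^0(t_1)), \tag{17}$$
where $W_N$ refers to $\kappa^0$.

### 4.2 Direct fall or cascade

For a $k_0$-regular spectrum, $x_k\asymp c_Nk^{2/3}$ for all $2\le k\le N$, with constants depending on $k_0$. It follows that
$$c_Nt_*\asymp M^{-2/3}. \tag{18}$$

If $\kappa^0(t)=k\ge2$, then $|\xi_1/\xi_k|\le e^{-tx_k}$. The ratio is a Cauchy variable, so this has probability at most $e^{-tx_k}$. For $m\ge2$ we get
$$\mathbb P\big(\kappa^0(t_*/2)\ge m\big)\le\sum_{k\ge m}e^{-c(k/M)^{2/3}} .$$
With probability tending to one, $1\le K\le\kappa^0(t_1)\le\kappa^0(t_*/2)$. Taking $m=2$ proves (a), and taking $m$ large proves (b).

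Suppose now that $M\to\infty$. By (18), $t_*N^{-2/3}\to0$. Also $t_*\ge c\ln N$, so Theorem 1 applies with $t_w=t_*$. Equations (9) and (18) give
$$R=R(t_*)\asymp M/(\ln M)^{3/2}.$$

For each small $\delta>0$, with probability tending to one, $\kappa^0(t_1)$ lies between $\kappa^0((1+\delta)t_*)$ and $\kappa^0((1-\delta)t_*)$. Almost surely $\chi$ does not jump at $\tau=1$. Letting $\delta\to0$ gives $\kappa^0(t_1)/R\Rightarrow\chi(1)$, which has the law of $\gamma^{3/2}$.

For the random initial state, each $k$ is a record with probability $1/k$. The mean number of records in $[R/B,BR]$ is thus at most $2\ln B+1$. By (17), $K=W_N(R)+O_P(1)$. Since $\ln R=\ln M+O(\ln\ln M)$, Theorem 2 completes the proof of (c). ∎

For $\varepsilon=N^{-\nu}$ the threshold lies at index of order $(\ln N)^{3/2}$. Well below it, the system falls directly to a ground state. From a saddle of extensive index, the next saddle met has index of order $N/(\ln N)^3$, and about $(4/3\pi)\ln N$ more follow.

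## 5 Discussion

From a uniformly random state, the nearest stationary point changes about $(4/3\pi)\ln N$ times. In the aging regime the limiting race has $2/\pi$ changes per unit of $\ln t$ on average. The total count self-averages, while the label of the nearest saddle at a given time does not. Among these saddles, the mean number approached within any fixed angle smaller than $\pi/2$ stays bounded as $N$ grows.

The nearest saddle also lies well below the configuration itself. By (10), its excess energy density behaves as $\gamma/(4t\ln R)$. Since $\mathbb E\gamma=3/2$, this scale is smaller by a factor $\ln R$ than the excess energy $3/(8t)$ of the system [3, 5]. Its index is smaller by a factor of order $(\ln R)^{3/2}$ than that of the instantaneous Hessian [4]. Replacing a configuration by its nearest saddle therefore introduces logarithmic corrections that depend on the system size.

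We have not found a closed form for $\sigma^2$, the sharp constants in (13), or the limit law of $K$ when $M$ tends to a positive constant. All the results concern zero temperature. With thermal noise $\kappa(t)$ need not be monotone, and it would be interesting to know how often the system then returns to a saddle it has already left.

## Appendix: comparison of the two races

We prove (12). Realise $y_k=\phi(H_k)$, where $H_k$ is the largest height of $\Pi$ in the strip $k-1<r\le k$. List the records of $\Pi$ from left to right as $(r_i,h_i)$, and put $u_i=\ln r_i$ and $k_i=\lceil r_i\rceil$.

Here "large" means beyond an almost surely finite threshold $u_*$ that depends only on $\Pi$ and $k_0$. The constants in $O(\cdot)$ are deterministic.

**Step 1: typical records.** With $a=h-u$, the records have intensity $e^{-a}\exp(-e^{-a})\,du\,da$. Seen from a record, the increments of $u$ and of $h$ to the next record are each standard exponential. Consider the inequalities
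$$-\ln(2\ln u_i)\le h_i-u_i\le2\ln u_i,\qquad u_i^{-2}\le u_{i+1}-u_i\le2\ln u_i,\qquad h_{i+1}-h_i\ge u_i^{-2}. \tag{19}$$
The mean number of records with $u_i\ge2$ that violate one of them is at most $C\int_2^\infty u^{-2}du$. So (19) holds for all large $u_i$.

Every record of the sequence $(y_k)$ comes from a record of $\Pi$. By (19), large records of $\Pi$ lie in distinct strips. The large records of $(y_k)$ are therefore exactly the $k_i$, and $y_{k_i}=\phi(h_i)$.

**Step 2: crossing times.** Fix a record $i$, and write $u=u_i$ and $\ell=\ln u$. Assume that $u$ is large and that $u+30\ell\le\ln N$. Define
$$\tau_{ij}=\frac{h_j-h_i}{r_j^{2/3}-r_i^{2/3}},\qquad\tilde\tau_{ij}=c_Nu\,\frac{y_{k_j}-y_{k_i}}{x_{k_j}-x_{k_i}},$$
the second only when $k_j\le N$. Put $\tau^-=\sup_{j>i}\tau_{ij}$ and $\tau^+=\inf_{j<i}\tau_{ij}$, and define $\tilde\tau^\pm$ in the same way.

The record $i$ leads the Poisson race at some time if and only if $\tau^-<\tau^+$. The label $k_i$ is a value of $\kappa$ if and only if $\tilde\tau^-<\tilde\tau^+$. We compare these quantities by splitting the records into three groups.

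*Near records,* with $|u_j-u|\le20\ell$. Here $k_j/N\le2u^{-10}$, so (3) gives $x_{k_j}=c_Nr_j^{2/3}(1+O(u^{-6}))$. By (19),
$$|r_j^{2/3}-r_i^{2/3}|\ge cu^{-2}\max(r_i,r_j)^{2/3}.$$
Moreover $h_i$ and $h_j$ are both $u+O(\ell)$. Together with (7), these facts give
$$\tilde\tau_{ij}=\tau_{ij}\,[1+O(\ell/u)]. \tag{20}$$

*Records far to the right,* with $v=u_j-u>20\ell$. By (19), $h_j-h_i\le2v$. By (7), $\phi'\le2/u$ above $h_i$. By (3), $x_{k_j}-x_{k_i}\ge c_Nr_j^{2/3}/3$. Hence
$$\tau_{ij},\ \tilde\tau_{ij}\le12\,v\,e^{-2v/3}\,r_i^{-2/3}\le u^{-12}r_i^{-2/3}.$$
The record $i+1$ is near, and (19) gives $\tau_{i,i+1}\ge u^{-10/3}r_i^{-2/3}$. In view of (20), the far records affect neither $\tau^-$ nor $\tilde\tau^-$.

*Records far to the left,* with $u_j<u-20\ell$. By (19), some record has $\ln r\in[u-20\ell,u-18\ell]$, and its height is at most $u-16\ell\le h_i-15\ell$. All the points to its left are lower still. Using (7) and $x_{k_j}\ge0$, we obtain
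$$\tau_{ij},\ \tilde\tau_{ij}\ge14\,\ell\,r_i^{-2/3}.$$
There is also a near record $j'$ with $u_{j'}\in[u-4\ell,u-2\ell]$. For it, (19) gives $h_i-h_{j'}\le7\ell$, and so $\tau_{ij'}\le8\ell\,r_i^{-2/3}$. The far records therefore affect neither $\tau^+$ nor $\tilde\tau^+$.

All four extrema are thus attained at near records, and $\tilde\tau^\pm=\tau^\pm[1+O(\ell/u)]$. The two races can disagree about the record $i$ only if there are near records $j<i<j'$ with
$$\tau_{ij}/\tau_{ij'}=1+O(\ell/u). \tag{21}$$

**Step 3: near ties are rare.** Let $n$ be a large integer, and suppose that (21) holds with $u_i\in[n,n+1)$. By (19), the three records lie in the region
$$Q_n=\{|u-n|\le21\ln n,\ -\ln(3\ln n)\le h-u\le3\ln n\}.$$
In the coordinates $(u,h)$ the intensity of $\Pi$ is $e^{u-h}$. It is at most $3\ln n$ on $Q_n$, and the total mass of $Q_n$ is $O(\ln^2n)$.

Fix the two outer points and the abscissa of the middle one. Condition (21) determines $(h_i-h_j)/(h_{j'}-h_i)$ up to a factor $1+O(\ln n/n)$. Since $h_{j'}-h_j=O(\ln n)$, it confines $h_i$ to an interval of length $O(\ln^2n/n)$.

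By the Mecke formula, the mean number of such triples of points in $Q_n$ is at most
$$C\,(\ln^2n)^2\cdot\ln n\cdot\frac{\ln^2n}n=C\,\frac{\ln^7n}n .$$
Summing over $n\le\ln R$ shows that the two races disagree about $O_P((\ln\ln R)^8)$ of the records with $u_*\le u_i\le\ln R-30\ln\ln R$. All of these records satisfy the assumption of Step 2, because $R\le N$.

**Step 4: the two ends.** The labels $k\le e^{u_*}+1$, and the records with $0<u_i<u_*$, contribute $O_P(1)$. The number of records with $\ln R-30\ln\ln R<u_i\le\ln R$ is $O_P(\ln\ln R)$. Up to the error in (12), $W_N(R)$ is therefore the number of leaders of the Poisson race with $1<r\le R$.

This number differs from $Y(\ln R)$ by at most one, plus the number of records between $1$ and $\chi(1)$, plus the number between $R$ and $\chi(R^{-2/3})$, endpoints included. The last two numbers are finite, and by (4) their laws do not depend on $R$. This proves (12). ∎
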